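# Transference Between the Orders of Turing's Formula in Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turing's formula of order $r$ estimates the total probability of the letters that appear exactly $r$ times in a random sample. We ask what its relative error at one order says about its relative error at another. The distribution is fixed, has infinite support and is otherwise arbitrary, and convergence is in probability. Consistency alone says nothing: every set of orders is the set of consistent orders of some distribution. A fast enough rate does transfer. A relative error of $o_p(1/\theta)$ at order $r$ forces consistency at order $s$, where $\theta$ is $\sqrt{\log n}$ for $s\le r-2$, is $\sqrt{\log n/\log\log n}$ for $s=r-1$, and is $(n/\log n)^{(s-r)/(2s)}$ for $s>r\ge1$. All three thresholds are sharp, and no attainable rate at order $0$ forces consistency at a higher order. We also determine all possible sequences of polynomial rate exponents.

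**AMS 2010 subject classifications:** 62G20; 60F05

**Keywords:** consistency; missing mass; occupancy problem; rates of convergence; relative error; Turing's formula

## 1 Introduction

Turing's formula, published by Good [7], is a family of estimators with one member for each frequency that a category can have in a sample. The members are often used together, and it is natural to expect them to succeed or fail together. This paper determines how far that is true.

Let $\mathcal P=(p_1,p_2,\dots)$ be a distribution on a countable alphabet, with every $p_k>0$. Let $y_{k,n}$ be the number of occurrences of the $k$th letter in a random sample of size $n$. For a fixed integer $r\ge0$, put

$$N_{r,n}=\sum_k1_{[y_{k,n}=r]},\qquad \pi_{r,n}=\sum_kp_k1_{[y_{k,n}=r]},\qquad T_{r,n}=\frac{r+1}{n-r}N_{r+1,n}.$$

Turing's formula of order $r$ is the estimator $T_{r,n}$ of $\pi_{r,n}$, and $\pi_{0,n}$ is the missing mass. Both $T_{r,n}$ and $\pi_{r,n}$ tend to zero, so accuracy is measured by the relative error

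$$R_{r,n}=\frac{T_{r,n}-\pi_{r,n}}{\pi_{r,n}},$$

which we set to $\infty$ if $\pi_{r,n}=0$. We call order $r$ *consistent* if $R_{r,n}\xrightarrow{p}0$.

Consistency under regular variation was proved in [11], and a more general sufficient condition for $r=0$ is in [4]. By [10], no estimator of the missing mass is consistent for every distribution. Grabchak and Zhang [8] gave conditions under which

$$\frac{\sqrt{r+1}\,N_{r+1,n}}{\sqrt{(r+1)N_{r+1,n}+(r+2)N_{r+2,n}}}\,R_{r,n}\xrightarrow{d}N(0,1).\tag{1}$$

Necessary and sufficient conditions for asymptotic normality at a given order are in [12] and [5]. Optimal rates for the missing mass over regularly varying classes are studied in [1] and [6].

Our question comes from Propositions 1 and 2 of [8]. They show that, under regular variation with index $\alpha\in(0,1]$, every order converges at the rate $n^{\alpha/2}$, up to slowly varying factors. Is this agreement a property of Turing's formula, or only of regular variation? More precisely, if all we know about $\mathcal P$ is how fast $R_{r,n}$ tends to zero, what follows for $R_{s,n}$?

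The closest earlier work that we know is that of Barbour and Gnedin [2] on the counts $N_{j,n}$. They show that the $j\ge1$ for which the Poissonized variance of the $j$th count diverges form an initial segment, which can have any length. This suggests that consistency should pass from each order to all lower ones. We show that it does not. We then find the exact rate needed to pass from any order to any other, and all the relations between polynomial rates. We call such results transference theorems, as in Diophantine approximation.

Section 2 states the main results. Section 3 translates them into statements about Poissonized means. Section 4 constructs the distributions that show sharpness, and Section 5 contains the remaining proofs.

Throughout, $c$ and $C$ are positive constants that may change from line to line and may depend on the orders involved. We write $f\asymp g$ if $cg\le f\le Cg$.

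## 2 Main Results

We begin with the fact that consistency by itself does not transfer.

**Theorem 1.** *For every set $S\subset\{0,1,2,\dots\}$ there is a distribution with the following properties. For each $r\in S$, order $r$ is consistent and (1) holds. For each $r\notin S$, order $r$ is not consistent. Moreover, $\mathrm E[N_{j,n}]\to\infty$ for every $j\ge1$.*

*Proof.* See Section 5. □

For instance, Turing's formula can be consistent at exactly the prime orders, or at every order except $0$. To state what rates can do, define for $r\ne s$

$$\theta_{r,s}(t)=\begin{cases}\sqrt{\log t}, & s\le r-2,\\[2pt] \sqrt{\log t/\log\log t}, & s=r-1,\\[2pt] (t/\log t)^{(s-r)/(2s)}, & s>r\ge1,\\[2pt] \sqrt t, & s>r=0.\end{cases}$$

**Theorem 2.** *Fix distinct integers $r,s\ge0$ and let $\theta=\theta_{r,s}$.*

1. *Let $s<r$. If $\theta(n)R_{r,n}\xrightarrow{p}0$, then order $s$ is consistent. There is a distribution for which $\theta(n)R_{r,n}=O_p(1)$ and order $s$ is not consistent.*
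2. *Let $s>r$. If $\theta(n)R_{r,n}=O_p(1)$, then order $s$ is consistent. For $r=0$, no distribution satisfies this hypothesis. For every positive sequence $a_n=o(\theta(n))$, there is a distribution for which $a_nR_{r,n}\xrightarrow{p}0$ and order $s$ is not consistent.*

*Proof.* See Section 5. □

Next we consider all orders at once. Define the rate exponent of order $r$ by

$$\rho_r=\sup\{\rho>0:n^\rho R_{r,n}\xrightarrow{p}0\},\qquad \sup\emptyset=0 .$$

**Theorem 3.** *A sequence $(\rho_r)_{r\ge0}$ is the sequence of rate exponents of some distribution if and only if*

$$\frac12\ge\rho_0\ge\rho_1\ge\dots\ge0\qquad\text{and}\qquad \frac{1-2\rho_1}{1}\ge\frac{1-2\rho_2}{2}\ge\frac{1-2\rho_3}{3}\ge\cdots.\tag{2}$$

*Proof.* See Section 5. □

**Remark 1.** The regularly varying distributions of [8] give the constant sequences $\rho_r=\alpha/2$. Order $0$ is absent from the second chain in (2). Thus $\rho_1=1/2$ forces $\rho_r=1/2$ for all $r$, whereas $\rho_0=1/2$ is compatible with $\rho_1=0$.

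A polynomial rate at one order also yields the limit theorem at other orders, with no assumption on the shape of the tail.

**Corollary 1.** *If $\rho_r>0$, then (1) holds at every order $s\le r$ and at every order $s$ with $s(1-2\rho_r)<r$.*

*Proof.* See Section 5. □

## 3 Discussion

For $j\ge1$ and real $t>0$, let

$$F_j(t)=\sum_k(tp_k)^je^{-tp_k},\qquad \Sigma_r=F_{r+1}+F_{r+2},\qquad V_r=\frac{\Sigma_r}{F_{r+1}^2}.$$

Thus $F_j/j!$ is the Poissonized mean count, denoted $\Phi_j$ in [2] and [8]. The *contribution* of a set of letters to $F_j$ is the corresponding part of the sum. We use the following elementary facts. The third is inequality (4.4) of [2].

**Lemma 1.** *Let $j\ge1$.*

1. *$F_j(t)=o(t)$. Letters of total mass $m$ contribute at most $Ctm$ to $F_j(t)$. If each has mass at most $q$, they contribute at most $tm(tq)^{j-1}$.*
2. *For large $t$, $F_{j+1}(t)\le2F_j(t)\log t+1$.*
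3. *If $i\ge j$, then $F_i(2t)\le CF_j(t)$.*
4. *If $1\le r<s$, then $F_{r+1}\le F_1^{1-r/s}F_{s+1}^{r/s}$.*
5. *$tF_j'(t)=jF_j(t)-F_{j+1}(t)$, and $F_j(t)=\int_0^\infty e^{-jx}F_{j+1}(te^x)\,\mathrm dx$.*

*Proof.* See Section 5. □

In particular, for large $t$ with $F_{r+1}(t)\ge1$,

$$\frac1{F_{r+1}(t)}\le V_r(t)\le\frac{3\log t}{F_{r+1}(t)}.\tag{3}$$

The left inequality holds for all $t$.

Call a positive function $a$ a *rate* if $a(t)\to\infty$, $a(t)=o(t)$, and $a(u)\asymp a(t)$ uniformly for $t\le u\le2t$ and large $t$. Every $\theta_{r,s}$ is a rate. The next result is our tool for passing between $R_{r,n}$ and $V_r$.

**Proposition 1.** *Fix $r\ge0$.*

1. *If $V_r(n)\to0$, then $R_{r,n}=O_p(V_r(n)^{1/2})$.*
2. *If $a$ is a rate and $a(n)R_{r,n}=O_p(1)$, then $V_r(t)=O(a(t)^{-2})$. If $a$ is a rate or $a\equiv1$, and $a(n)R_{r,n}\xrightarrow{p}0$, then $a(t)^2V_r(t)\to0$.*
3. *If $F_{r+1}\to\infty$ and $F_{r+3}=o(\Sigma_r^{3/2})$, then order $r$ is consistent and (1) holds.*

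*Proof.* See Section 5. □

Thus order $r$ is consistent if and only if $V_r(t)\to0$. Part 1 is Chebyshev's inequality, and Part 3 is a Lyapunov condition of the kind familiar from [12] and [5]. We include their short proofs for completeness.

**Remark 2.** Theorem 1 does not conflict with [2], because $V_r$ can stay away from zero while $F_{r+1}$ diverges. A single letter with $np_k$ of order $\log n$ can carry a fixed fraction of $\pi_{r,n}$. This also bears on Corollary 5.3 of [4], which derives consistency at order $0$ from $\mathrm E[N_{1,n}]\to\infty$ and a side condition. Section 3.2 of the preprint [10] states that result without the side condition. Theorem 1 with $0\notin S$ shows that some side condition is needed.

## 4 Irregular Variation

Our examples are built from blocks of equally likely letters, a device used in [9] and [2]. We specify only a summable family of masses. Deleting finitely many letters and adding one turns the family into a distribution. This changes each $F_j(t)$ by $O(e^{-ct})$, which affects none of the conclusions.

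We need two ingredients. Let $f(t)$ be $\log t$ or $\log t/\log\log t$. The *background for $f$* has $\lceil f(2^i)\rceil$ letters of mass $2^{-i}$ for each $i\ge4$. Since $f(2^i)/f(t)\le C(1+|i-\log_2t|)$, its contribution to each $F_j(t)$ is $\asymp f(t)$ for $t\ge16$.

Next, let $L\ge4$ be a power of two, let $\tau=e^{2L}$, and let $d\ge0$ be an integer. The *cascade* $\mathcal C(L,d)$ has $\lceil\lambda^{-d}e^\lambda\rceil$ letters of mass $\lambda/\tau$ for each $\lambda\in\{1,2,4,\dots,L\}$. Its total mass is at most $4Le^{-L}$. Let $G_j(x)$ be its contribution to $F_j(x\tau)$. Then

$$G_j(x)\asymp x^j\sum_\lambda\lambda^{j-d}e^{\lambda(1-x)},\qquad G_{j+1}(x)\le xL\,G_j(x),\qquad G_{d+2}(1)\ge L^2.\tag{4}$$

Here and in the next lemma, the constants depend only on $j$ and $d$.

**Lemma 2.** *Put $\Lambda=L$ for $x\le1$ and $\Lambda=\min\{L,1/(x-1)\}$ for $1<x\le2$.*

1. *If $x\ge2$, then $G_j(x)\le Ce^{-x/4}$.*
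2. *If $1/L\le x\le1/2$, then $G_j(x)\ge cL^3$.*
3. *If $1/L\le x\le2$ and $j>d$, then $G_j(x)\ge c\Lambda^{j-d}$ and $G_{j+1}(x)\le C\Lambda G_j(x)$.*

*Proof.* For $x\ge2$, (4) gives $G_j(x)\le C\sum_\lambda(x\lambda)^je^{-x\lambda/2}\le Ce^{-x/4}$.

The term $\lambda=L$ in (4) is at least $L^{-d}e^{L/2}$ for $1/L\le x\le1/2$, and at least $2^{-j}L^{j-d}$ for $1/2\le x\le1$. Together with $G_{j+1}\le xLG_j$, this proves Part 2, and Part 3 for $x\le1$.

For $1<x\le2$ and $j>d$, the terms in (4) are comparable to $\lambda^{j-d}$ up to $\lambda=\Lambda$ and decay faster than geometrically afterwards. Hence $G_j(x)\asymp\Lambda^{j-d}$, and likewise for $j+1$. □

**Proposition 2.** *For every $S\subset\{0,1,\dots\}$ there is a distribution that contains all but finitely many letters of the background for $\log t$, satisfies $F_{r+3}=o(\Sigma_r^{3/2})$ for $r\in S$, and satisfies $V_s\not\to0$ for $s\notin S$.*

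*Proof.* If $S$ contains every order, the background alone suffices. Otherwise, define a *group of type $s$ and size $L$* to be $\mathcal C(L,s)$ together with $L^{3(s+1)}$ extra letters of mass $L^{-3}/\tau$.

Consider any family containing the background and such a group. Let $r\ne s$ and $t=x\tau$ with $x\ge1/L$. The background gives $\Sigma_r(t)\ge cL$. We claim that the group contributes at most

$$C\,\Sigma_r(t)^{4/3}\le C_{r,s}L^{-1/6}\Sigma_r(t)^{3/2}\tag{5}$$

to $F_{r+3}(t)$, with constants depending only on $r$ and $s$.

The extra letters contribute at most $L^{1/3}\Sigma_r$ if $xL^{-3}\le L^{1/3}$, and at most $C$ otherwise. The cascade contributes at most $C$ if $x\ge2$. Now let $x\le2$.

- If $r>s$, Lemma 2 gives $\Sigma_r\ge G_{r+2}\ge c\Lambda^3$ and $G_{r+3}\le C\Lambda\Sigma_r$.
- If $r<s$, then $G_{r+3}\le2L\Sigma_r$ and $\Sigma_r\ge cL^3$. For $x\le1/2$ the last bound is Part 2 of Lemma 2. For $x\ge1/2$ it holds because the extra letters contribute at least $cL^{3(s-r)}$ to $F_{r+1}$.

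This proves the claim.

Let $s_1,s_2,\dots$ run through the complement of $S$, taking each value infinitely often. Our family consists of the background and, for each $i$, a group of type $s_i$ and size $L_i$. Put $\tau_i=e^{2L_i}$ and $\tau_0=1$. Choose increasing $L_i$ inductively, so large that

- $C_{r,s_i}L_i^{-1/6}\le2^{-i}$ for all $r\le i$ with $r\ne s_i$;
- the earlier groups contribute at most $1$ to $F_{s_i+1}(\tau_i)$;
- the mass of the $i$th group is at most $2^{-i}/\tau_{i-1}$.

Fix $r\in S$ and $I\ge r$. The first $I$ groups contribute $o(1)$ to $F_{r+3}(t)$. The groups with $t<\tau_i/L_i$ contain only letters with $tp_k\le1$, so together they contribute at most $\Sigma_r$. By (5), the remaining groups contribute at most $2^{-I}\Sigma_r^{3/2}$. The background contributes $O(\log t)=O(\Sigma_r)$. Since $\Sigma_r\to\infty$ and $I$ is arbitrary, $F_{r+3}=o(\Sigma_r^{3/2})$.

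Now fix $s\notin S$ and take $i$ with $s_i=s$. The background and the $i$th cascade contribute $O(L_i)$ to $F_{s+1}(\tau_i)$. The extra letters of the $i$th group and all other groups contribute $O(1)$. Since $F_{s+2}(\tau_i)\ge L_i^2$, we get $V_s(\tau_i)\ge c$. □

**Proposition 3.** *If $s<r$, there is a distribution with $V_r=O(\theta_{r,s}^{-2})$ and $V_s\not\to0$.*

*Proof.* Let $\theta=\theta_{r,s}$, $L_i=4^i$, $\tau_i=e^{2L_i}$ and $b_i=\lceil\theta(\tau_i)^2\rceil$. Take the background for $\theta^2$. For each $i\geq1$, add a group consisting of $b_i$ copies of $\mathcal C(L_i,r)$ and one copy of $\mathcal C(L_i,s)$. This group has mass $O(L_i^2e^{-L_i})$. The windows $[\tau_i/L_i,2\tau_i]$ are disjoint, and $F_{r+1}(t)\ge c\theta(t)^2$.

We bound $F_{r+2}(t)$. By Lemma 2, the background and the groups whose windows lie before $t$ contribute $O(\theta(t)^2)$. The groups whose windows lie after $t$ contribute at most $F_{r+1}(t)$. If $t$ lies in the $i$th window, that group contributes at most $C\Lambda F_{r+1}(t)$, and

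$$F_{r+1}(t)\ge cb_i\Lambda\ge c\theta(t)^2\Lambda .$$

Each contribution is therefore $O(F_{r+1}^2/\theta^2)$, and $V_r=O(\theta^{-2})$.

The background and the earlier groups contribute $O(L_i)$ to $F_{s+1}(\tau_i)$. The later groups contribute $O(\tau_iL_{i+1}^2e^{-L_{i+1}})=o(1)$. By (4), the $i$th group contributes

$$O\Big(b_i\sum_\lambda\lambda^{s+1-r}+\sum_\lambda\lambda\Big).$$

If $s=r-1$, the first sum is $O(\log L_i)$ and $b_i\asymp L_i/\log L_i$. If $s\le r-2$, the first sum is bounded and $b_i\asymp L_i$. In both cases $F_{s+1}(\tau_i)=O(L_i)$, while $F_{s+2}(\tau_i)\ge L_i^2$. Hence $V_s(\tau_i)\ge c$. □

**Proposition 4.** *If $s>r$ and $1\le a_n=o(\theta_{r,s}(n))$, there is a distribution with $a_n^2V_r(n)\to0$ and $V_s\not\to0$.*

*Proof.* First let $r=0$. For each $i\geq1$ take $2^{J_i-i}$ letters of mass $q_i=2^{-J_i}$. Choose the integers $J_i\ge i$ so that $J_{i+1}\ge5J_i$ and $a_n^2\le8^{-i}n$ for $n\ge1/q_i$.

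For $1/q_i\le n<1/q_{i+1}$ we have $F_1(n)\ge c2^{-i}n$ and $\Sigma_0(n)\le2n$. Hence $a_n^2V_0(n)\le C2^{-i}$. At $t=q_i^{-2}$, the letters of mass at least $q_i$ contribute $o(1)$ to $F_{s+1}(t)$, and the others contribute at most $t^2q_{i+1}\le q_i$. So $V_s\to\infty$ along these times.

Now let $r\ge1$. Put $\theta=\theta_{r,s}$, $\beta=1-r/s$ and $\gamma=(1+\beta)/2>1/2$. Start with $\lceil2^{\gamma j}\rceil$ letters of mass $2^{-j}$ for each $j\ge1$.

Given a large power of two $Q_i$, put $\ell_i=\log Q_i$. Let $t_i>(s+1)Q_i$ be the time at which the letters of mass $1/Q_i$ contribute exactly $\ell_i$ to $F_{s+1}$. Then $t_i\sim\gamma Q_i\ell_i$. Define $q_i$ by

$$2^{-i}t_i(t_iq_i)^s=\ell_i .$$

Choose the $Q_i$ inductively, so large that $q_i<1/t_i$, $q_i^{1-\gamma}\le2^{-i}$, $2/Q_i<q_{i-1}$, and $a_n^2\le4^{-i}\theta(n)^2$ for $n\ge Q_i$. For each $i$, delete the letters with masses in $(q_i,1/Q_i)$ and insert $\lceil2^{-i}/q_i\rceil$ letters of mass $q_i$.

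The letters of mass at most $q_i$ have total mass $O(2^{-i})$, so they contribute $O(\ell_i)$ to $F_{s+1}(t_i)$. There are $O(Q_i)$ letters of mass greater than $1/Q_i$. Each has mass at least $2/Q_i$ and contributes at most $Q_i^{-2\gamma+o(1)}$. Thus $F_{s+1}(t_i)=O(\ell_i)$. Since $F_{s+2}(t_i)\ge\ell_it_i/Q_i\ge c\ell_i^2$, we get $V_s(t_i)\ge c$.

We claim that for large $i$ and $Q_i\le t<Q_{i+1}$,

$$F_{r+1}(t)\ge c2^{-i}t^\beta(\log t)^{1-\beta}=c2^{-i}\theta(t)^2\log t .$$

Let $\kappa=(\gamma-\beta)/2$. There are three ranges.

- For $t\le\kappa Q_i\ell_i$, the letters of mass $1/Q_i$ contribute at least $Q_i^{\gamma-\kappa}$, and $\gamma-\kappa>\beta$.
- For $\kappa Q_i\ell_i\le t\le1/q_i$, we have $t\ge ct_i$, and the inserted letters contribute at least
$$e^{-1}2^{-i}t(tq_i)^r=e^{-1}(t/t_i)^{r+1}(2^{-i}t_i)^\beta\ell_i^{1-\beta}.$$
- For $t>1/q_i$, the letters of mass $2^{-j}$ with $2^{j-1}<t\le2^j$ were not deleted, and they contribute at least $ct^\gamma$.

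This proves the claim. By (3), $a_n^2V_r(n)\le C2^{-i}$ for $Q_i\le n<Q_{i+1}$. □

**Proposition 5.** *Let $0\le\delta_0\le\delta_1\le\dots\le1$, with $\delta_r/r$ nonincreasing for $r\ge1$. There is a distribution such that, for every $r\ge0$,*

$$\liminf_{t\to\infty}\frac{\log(1+F_{r+1}(t))}{\log t}=1-\delta_r .$$

*Proof.* Let $s_1,s_2,\dots$ run through the positive integers, taking each value infinitely often. Put

$$J_1=1,\qquad J_{i+1}=2^{5J_i},\qquad K_i=\lceil(1+\delta_{s_i}/s_i)J_i\rceil\le2J_i .$$

Level $j\ge1$ consists of $m_j=\lceil j^{-2}2^{e_jj}\rceil$ letters of mass $2^{-j}$. Here $e_j=1-\delta_{s_i}$ if $J_i\le j<K_i$, $e_j=1$ if $j=K_i$, and $e_j=1-\delta_0$ otherwise. The mass of level $j$ is at most $j^{-2}+2^{-j}$.

*Lower bound.* If $2^{j-1}<t\le2^j$, level $j$ gives $F_{r+1}(t)\ge t^{e_j-o(1)}$. This suffices unless $J_i\le j<K_i$ and $r<s$, where $s=s_i$. In that case $t\le2^{K_i}\le Ct^{1+\delta_s/s}$, so level $K_i$ contributes at least

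$$e^{-1}K_i^{-2}\,t\,(t2^{-K_i})^r\ge t^{1-r\delta_s/s-o(1)}\ge t^{1-\delta_r-o(1)}.$$

*Upper bound for $r\ge1$.* Take $i$ with $s_i=r$, and let $t=J_i^22^{J_i}$. The levels below $J_i$ contain $O(2^{J_i})$ letters, each with $tp_k\ge J_i^2$, so they contribute $o(1)$ to $F_{r+1}(t)$. The other levels contribute at most

$$C\sum_{j\ge J_i}2^{(1-\delta_r)j}(t2^{-j})^{r+1}+Ct(t2^{-K_i})^r\le t^{1-\delta_r+o(1)}.$$

*Upper bound for $r=0$.* Take $t=J_{i+1}$. The levels up to $K_i$ contain $O(t)$ letters, each with $tp_k\ge t^{3/5}$, so they contribute $o(1)$ to $F_1(t)$. The levels $K_i<j<J_{i+1}$ contribute at most $\sum m_j\min\{1,t2^{-j}\}=O(t^{1-\delta_0}\log t)$. The remaining levels have mass $O(1/t)$ and contribute $O(1)$. □

## 5 Proofs

We first remove the dependence between the counts. The following is a version of Lemma 2.1 in [2].

**Lemma 3.** *Let $Y_k$ be independent Poisson variables with means $tp_k$, let $n=\lfloor t\rfloor$, and fix $m$. The total variation distance between the laws of $(\min\{y_{k,n},m\})_{k\ge1}$ and $(\min\{Y_k,m\})_{k\ge1}$ tends to zero as $t\to\infty$.*

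*Proof.* Fix $K$ and put $q=\sum_{k>K}p_k$. In both sequences the first $K$ entries equal $m$ with probability tending to one. Given their total, the counts with $k>K$ have the same multinomial law in both models. The totals are binomial$(n,q)$ and Poisson$(tq)$. Each is within total variation distance $q$ of Poisson$(nq)$; for the binomial, see [3]. So the upper limit of the distance is at most $2q$. Now let $K\to\infty$. □

*Proof of Lemma 1.* Write $F_j(t)=t\sum_kp_k(tp_k)^{j-1}e^{-tp_k}$. Part 1 follows from this and dominated convergence.

For large $t$, the letters with $tp_k>2\log t$ contribute at most $\sum_ktp_k(2\log t)^jt^{-2}\le1$ to $F_{j+1}(t)$. This gives Part 2.

Part 3 holds because $\lambda^{i-j}e^{-\lambda}$ is bounded, and Part 4 is Hölder's inequality. Part 5 follows by differentiating and integrating term by term. □

*Proof of Proposition 1.* With $Y_k$ as in Lemma 3, put $\lambda_k=tp_k$, $u_k=P(Y_k=r)$, and

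$$A=(r+1)\sum_k1_{[Y_k=r+1]},\qquad B=\sum_k\lambda_k1_{[Y_k=r]},\qquad D=A-B=\sum_k\xi_k,$$

where $\xi_k=(r+1)1_{[Y_k=r+1]}-\lambda_k1_{[Y_k=r]}$. The $\xi_k$ are independent and centered, and

$$M:=\mathrm EA=\mathrm EB=\frac{F_{r+1}}{r!},\qquad \operatorname{Var}A\le(r+1)M,\qquad \operatorname{Var}B\le\sum_k\lambda_k^2u_k=\frac{F_{r+2}}{r!}.$$

Set $A/B=\infty$ if $B=0$. By Lemma 3 with $m=r+3$, we can couple the two models so that, with probability tending to one,

$$1+R_{r,n}=\frac t{n-r}\cdot\frac AB=\big(1+O(1/t)\big)\frac AB.\tag{6}$$

**Part 1.** Take $t=n$. By Chebyshev's inequality, $A/M-1$ and $B/M-1$ are $O_p(V_r^{1/2})$. Since $1/t=o(V_r)$, the result follows from (6).

**Part 2.** Suppose that $a$ is a rate and $a(n)R_{r,n}=O_p(1)$. By (6), $A/B-1=O_p(1/a(t))$ as $t\to\infty$ through the reals.

*Step 1: the size of $D$.* Since $P(Y_k=r+1)\le1/e$, we have $P(A=0)\ge e^{-2M}$. On this event $|A/B-1|\ge1$, so $M\to\infty$. Hence $A/M\xrightarrow{p}1$, then $B/M\xrightarrow{p}1$, and so $D=O_p(M/a)$.

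*Step 2: symmetrization.* By tightness we can fix $K$ such that, with $w=w(t)=KM(t)/a(t)$ and for all large $t$,

$$|\mathrm Ee^{ixD/w}|^2\ge e^{-1/70},\qquad 0\le x\le1 .$$

Let $\tilde\xi_k$ be the difference of two independent copies of $\xi_k$. The left side is at most $\exp\{-\sum_k\mathrm E[1-\cos(x\tilde\xi_k/w)]\}$. Take logarithms, integrate over $x\in[0,1]$, and use $1-(\sin z)/z\ge\min\{z^2,1\}/7$. This gives

$$\sum_k\mathrm E\min\{\tilde\xi_k^2/w^2,1\}\le\frac1{10}.$$

Now $\xi_k\ge1$ when $Y_k=r+1$, and $\xi_k\le0$ otherwise. Hence $P(|\tilde\xi_k|\ge1)\ge P(Y_k=r+1)$, and so $M\min\{w^{-2},1\}\le(r+1)/10$. As $M\to\infty$, it follows that $w\to\infty$ and $M=O(w^2)$.

Similarly, if $\lambda_k\ge1$, then $u_k\le1/e$ and $P(|\tilde\xi_k|\ge\lambda_k)\ge u_k$. The letters with $\lambda_k<1$ contribute at most $M$ to $\sum_k\lambda_k^2u_k$. Therefore

$$M=O(w^2),\qquad\sum_{\lambda_k\le w}\lambda_k^2u_k=O(w^2),\qquad\sum_{\lambda_k>w}u_k\le\frac1{10}.\tag{7}$$

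*Step 3: the mean carried by large terms.* Let $M_>(t)=\sum_{\lambda_k>w}\lambda_ku_k$, and let $B'$ be the part of $B$ with $\lambda_k\le w$. By (7) and Chebyshev's inequality, $A-B'=M_>+O_p(w)$. With probability at least $9/10$ we have $A-B'=D$, and $D=O_p(w)$. Since $M_>$ is not random,

$$M_>(t)=O(w(t))=o(M(t)).\tag{8}$$

*Step 4: comparison with a slightly smaller sample.* Let $t$ be large and let $t'=(1-h)t$ with $0\le h\le1/2$. By (8), the letters with $t'p_k\le w(t')$ carry at least half of $M(t')$. For them $(t-t')p_k\le2hw(t')$, so

$$M(t)\ge\tfrac12M(t')e^{-2hw(t')}.$$

Since $a$ is a rate, there is a constant $C_1\ge1$ such that $M(t')\le4M(t)$ implies $w(t')\le C_1w(t)$. Thus $M(t')=4M(t)$ is possible only if $h\ge(\log2)/(2C_1w(t))$.

Now fix $h=1/(4C_1w(t))$, which is smaller than this bound. By continuity of $M$, we have $M(t')<4M(t)$, and hence $w(t')\le C_1w(t)$. If $\lambda_k>2C_1w(t)$, then $t'p_k>w(t')$ and

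$$(t'p_k)^{r+1}e^{-t'p_k}\ge2^{-r-1}e^{h\lambda_k}\lambda_k^{r+1}e^{-\lambda_k}\ge2^{-r-1}h\,\lambda_k^{r+2}e^{-\lambda_k}.$$

Applying (8) at $t'$ gives

$$\sum_{\lambda_k>2C_1w}\lambda_k^2u_k\le2^{r+1}h^{-1}M_>(t')=O(w^2).$$

By (7), the terms with $\lambda_k\le2C_1w$ also sum to $O(w^2)$. Hence $\Sigma_r=O(w^2)=O(F_{r+1}^2/a^2)$, which is the first assertion.

For the second, suppose that $a(n)R_{r,n}\xrightarrow{p}0$. Choose a nondecreasing $\omega\to\infty$ with $\omega(2t)\le2\omega(t)$, growing so slowly that $\omega a$ is a rate and $\omega(n)a(n)R_{r,n}\xrightarrow{p}0$. Then apply the first assertion to $\omega a$.

**Part 3.** Take $t=n$. We have

$$\sigma^2:=\operatorname{Var}D=\frac{(r+1)F_{r+1}+F_{r+2}}{r!},\qquad\sum_k\mathrm E|\xi_k|^3=\frac{(r+1)^2F_{r+1}+F_{r+3}}{r!}=o(\sigma^3).$$

Lyapunov's theorem gives $D/\sigma\xrightarrow{d}N(0,1)$. By the Cauchy–Schwarz inequality,

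$$\Sigma_r^2\le2F_{r+1}(F_{r+1}+F_{r+3})=o(F_{r+1}\Sigma_r^{3/2}).$$

Thus $V_r\to0$, order $r$ is consistent, and $B/M\xrightarrow{p}1$. Since $M/\sigma=o(n)$, (6) yields $(M/\sigma)R_{r,n}\xrightarrow{d}N(0,1)$.

The Poissonized version of $N_{j,n}$ has mean $F_j/j!$ and variance at most its mean. So, by Lemma 3,

$$\frac{(r+1)N_{r+1,n}}M\xrightarrow{p}1,\qquad\frac{(r+1)^2N_{r+1,n}+(r+1)(r+2)N_{r+2,n}}{\sigma^2}\xrightarrow{p}1 .$$

Slutsky's theorem now gives (1). □

*Proof of Theorem 1.* Take the distribution of Proposition 2. Its background gives $F_j(n)\ge c\log n$ and $\mathrm E[N_{j,n}]\ge c\log n$ for every $j\ge1$ and large $n$. Apply Part 3 of Proposition 1 to $r\in S$, and Part 2 to $r\notin S$. □

*Proof of Theorem 2.* The examples come from Propositions 3 and 4, combined with Proposition 1. In Proposition 4 we replace $a_n$ by $\max\{a_n,1\}$. It remains to show in each case that the hypothesis implies $V_s\to0$.

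*The case $s\le r-2$.* Proposition 1 gives $V_r(t)\log t\to0$, so $F_{r+1}(t)/\log t\to\infty$. By Part 3 of Lemma 1, $F_{s+1}(t)/\log t\to\infty$. Then (3) gives $V_s\to0$.

*The case $s=r-1$.* Let $b=b(t)=\inf_{t\le u\le2t}1/V_r(u)$. By Proposition 1, $b/\theta(t)^2\to\infty$, and therefore

$$\frac{b\log b}{\log t}\to\infty .$$

By Part 5 of Lemma 1, for $0\le x\le\log2$,

$$\frac{\mathrm d}{\mathrm dx}\,\frac1{F_{r+1}(te^x)}\le V_r(te^x)\le\frac1b .$$

Inserting this into the integral formula of the same part gives

$$F_r(t)\ge2^{-r}\int_0^{\log2}\frac{\mathrm dx}{1/F_{r+1}(t)+x/b}=2^{-r}b\log\Big(1+\frac{F_{r+1}(t)\log2}b\Big).\tag{9}$$

Since $F_{r+1}(t)\ge b$, we get $F_r(t)\ge cb\to\infty$.

Suppose that $V_{r-1}\ge\epsilon>0$ along a sequence of times tending to infinity. Along it, $F_{r+1}\ge cF_r^2\ge cb^2$, so (9) improves to $F_r\ge cb\log b$. But then (3) gives $V_{r-1}\to0$ along the sequence, a contradiction.

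*The case $s>r=0$.* The hypothesis would give $F_1(t)\ge1/V_0(t)\ge ct$. This contradicts Part 1 of Lemma 1.

*The case $s>r\ge1$.* Put $\beta=1-r/s$ and $\ell=\log t$, and write $\theta=\theta(t)$, so that $\theta^2=(t/\ell)^\beta$. For $1/\ell\le x\le1$ we have $\theta(xt)^2\ge x\theta^2$. Proposition 1 therefore gives

$$\frac1{F_{r+1}(xt)}\le V_r(xt)\le\frac C{x\theta^2},\qquad\frac1\ell\le x\le1.\tag{10}$$

By (3), it is enough to prove that $F_{s+1}(t)/\ell\to\infty$. Suppose instead that $F_{s+1}(t)\le K\ell$ along a sequence, and let $t\to\infty$ along it. By Parts 1 and 4 of Lemma 1,

$$H:=F_{r+1}(t)=o(t^\beta\ell^{1-\beta})=o(\ell\theta^2).\tag{11}$$

Let $\lambda_k=tp_k$. Write $F_{r+1}(xt)=U(x)+W(x)$, where $U$ is the contribution of the letters with $\lambda_k\le1$ and $W$ is that of the rest. Then

$$U(x)\le e\,x^{r+1}H,\qquad W(1)\le F_{s+1}(t)\le K\ell .$$

By (10), $W(1)<U(1)$ for large $t$. Since $r\ge1$, (11) gives $U(1/\ell)=o(\theta^2/\ell)$, and so (10) gives $W(1/\ell)>U(1/\ell)$. By continuity there is an $x\in(1/\ell,1)$ with $U(x)=W(x)$. At this point $W(x)\ge c\theta^2/\ell$.

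Give each letter with $\lambda_k>1$ the weight $(x\lambda_k)^{r+1}e^{-x\lambda_k}/W(x)$. These weights sum to one. Let $\bar\lambda$ be the weighted mean of the $\lambda_k$. By Jensen's inequality,

$$W(1)\ge\sum_{\lambda_k>1}(x\lambda_k)^{r+1}e^{-x\lambda_k}e^{-\lambda_k}\ge W(x)e^{-\bar\lambda}.$$

Hence $\bar\lambda\ge\log(c\theta^2/\ell^2)\ge\beta\ell/2$ for large $t$. Since $F_{r+2}(xt)\ge x\bar\lambda W(x)$ and $F_{r+1}(xt)=2W(x)=2U(x)$,

$$V_r(xt)\ge\frac{x\bar\lambda}{4U(x)}\ge\frac{\beta\ell}{8e\,x^rH}.$$

Comparing with (10) gives $H\ge c\,\ell\theta^2x^{1-r}\ge c\,\ell\theta^2$. This contradicts (11). □

*Proof of Theorem 3.* We first show that

$$2\rho_r=\liminf_{t\to\infty}\frac{\log(1+F_{r+1}(t))}{\log t}.\tag{12}$$

If $0<\rho<1$ and $n^\rho R_{r,n}\xrightarrow{p}0$, Proposition 1 gives $F_{r+1}(t)/t^{2\rho}\to\infty$. As $F_{r+1}(t)=o(t)$, this also rules out every $\rho\ge1/2$. Conversely, suppose that $F_{r+1}(t)\ge t^{2\rho+\epsilon}$ for large $t$, with $\rho,\epsilon>0$. Then $t^{2\rho}V_r(t)\to0$ by (3), and so $n^\rho R_{r,n}\xrightarrow{p}0$. This proves (12).

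The first chain in (2) follows from (12) and Parts 1 and 3 of Lemma 1. For $1\le r<s$ and $t\ge1$, Part 4 and the bound $F_1(t)\le t$ give

$$1+F_{r+1}(t)\le2t^{1-r/s}(1+F_{s+1}(t))^{r/s}.$$

By (12), $2\rho_r\le1-r/s+2\rho_sr/s$, which is the second chain.

Conversely, if (2) holds, apply Proposition 5 with $\delta_r=1-2\rho_r$ and use (12). □

*Proof of Corollary 1.* By (2), $\rho_s>0$ for each of the stated orders. By (12), $F_{s+1}(t)\ge t^c$ for large $t$. Part 2 of Lemma 1 then gives $F_{s+3}\le2\Sigma_s\log t+1=o(\Sigma_s^{3/2})$. The result follows from Part 3 of Proposition 1. □
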